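# The Price of Obstacle Overlap: Tight Input Bounds for Safe Navigation of Unknown Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-constrained spatiotemporal tubes steer unknown Euler–Lagrange systems among moving balls, provided that the balls stay pairwise separated. This paper determines how far that assumption can be relaxed and at what cost in actuation. Let the balls in $\mathbb R^n$ have radii at most $R$ and speeds at most $v_o$. Suppose that at most $k$ of them are closer than $r\le R$ to any point, and that the system starts at rest with clearance $r$. Pairwise separation is the case $k=1$.

For $k\le n$, the acceleration in excess of the model uncertainty that is necessary and sufficient for safety is, up to factors depending only on $n$,
$$\frac{v_o^2}{r}\quad(k=1),\qquad \frac{v_o^2}{r}\sqrt{\frac Rr}\quad(k=2),\qquad \frac{v_o^2}{r}\,\frac Rr\quad(3\le k\le n).$$
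For $k>n$ and $R\ge 2n^2r$, no amount suffices. The lower bounds hold even when the obstacle motion is known in advance. The upper bounds are attained by a model-free tube controller with sensing range $r$. If $k\le n-1$, a constant multiple of the third quantity also suffices to reach and stay at any target that eventually keeps clearance $r$. This fails for $k=n$ and $R\ge2n^2r$.

## 1 Introduction

A robot with limited actuators can be guaranteed safe among moving obstacles only if the environment is restricted. A common restriction is that the obstacles keep apart, so that they can be handled one at a time. It is easily violated, because obstacles that have been enlarged by the robot's size overlap whenever the gap between them is too narrow to pass.

Control barrier functions can incorporate input limits when a model is available [3, 4], and recent certificates allow maneuvering obstacles [5]. Velocity obstacle sets give infinite-horizon guarantees against obstacles with a bounded turning rate [6]. These methods provide sufficient conditions for particular controllers. Overlapping obstacles are usually replaced by a larger proxy obstacle [7].

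At the kinematic level, Matveev, Hoy and Savkin [8] show that a planar robot that is faster than the obstacles can stay safe, provided that the obstacles never meet. Their condition for steady progress among discs involves the square root of the ratio of radius to spacing. Passing between two pursuers [9] and encirclement by several [10] are classical differential games. For static unknown scenes, bug algorithms [11] follow obstacle boundaries, but in dimension three and above no algorithm has bounded competitiveness in general environments [12].

The spatiotemporal tube (STT) approach [2] needs neither a model nor a prediction of the obstacles. The closest work to ours, by Upadhyay, Das and Jagtap [1], adds input constraints for Euler–Lagrange (EL) systems. It requires gaps of at least $2r$ between obstacles, and remarks that this is harmless because nearby obstacles can be merged. To reach the target, it also assumes that the obstacles eventually leave the tube alone.

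We replace separation by a bound $k$ on the local overlap. The contributions are as follows, for $R\ge r$ and a start at rest with clearance $r$.

1. For every $k\le n$ we construct a safe STT among any finite number of balls with arbitrary radii up to $R$. Its acceleration is at most a constant times $A_k$, where
$$A_1=\frac{v_o^2}{r},\qquad A_2=\frac{v_o^2}{r}\sqrt{\frac Rr},\qquad A_k=\frac{v_o^2}{r}\,\frac Rr\quad(k\ge3).\tag{1}$$
A closed-form saturated law keeps the unknown system inside it (Theorems 3.5 and 4.1).
2. We prove matching lower bounds for all controllers, and impossibility for $k>n$ when $R\ge2n^2r$ (Theorem 5.1). In particular, merging cannot remove the separation assumption.
3. For $k\le n-1$ and acceleration of order $A_3$, we guarantee reaching under a condition on the target alone. The bound $n-1$ is sharp when $R\ge 2n^2r$.

The main tool is a recursive bug algorithm for overlapping balls of arbitrary radii, whose path length is linear in the distance to its goal (Lemma 3.2).

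## 2 Preliminaries and Problem Formulation

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$. The symbol $C_n$ denotes a constant that depends only on $n$ and may change between statements.

### 2.2 System Definition

Consider the EL system
$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad \|\tau\|\le\bar\tau,\qquad x\in\mathbb R^n.\tag{2}$$
The maps $M^{-1},V,G$ are locally Lipschitz and $d$ is measurable. All four are unknown.

**Assumption 1.** There are known constants $m>0$ and $D\ge0$ such that $\xi^\top M^{-1}\xi\ge m\|\xi\|^2$ for all $\xi$, and $\|M^{-1}(d-V-G)\|\le D$.

This is a Euclidean counterpart of the componentwise bounds in [1]. We call $m\bar\tau-D$ the *spare acceleration*.

### 2.3 Problem Formulation

The unsafe set $\mathbf U(t)$ is a finite union of balls $\mathcal B(o_j(t),R_j)$. Put
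$$\delta_j(x,t)=\|x-o_j(t)\|-R_j,$$
and call $\delta(x,t)=\min_j\delta_j(x,t)$ the *clearance* of $x$. Fix $R\ge r>0$ and $v_o>0$.

**Assumption 2.** Each $o_j$ is $v_o$-Lipschitz and $0<R_j\le R$. For every $x$ and $t$, at most $k$ indices satisfy $\delta_j(x,t)<r$. The system starts at rest at a point $x_0$ with $\delta(x_0,0)\ge r$.

For $k=1$, the overlap condition says exactly that all gaps are at least $2r$. In general it bounds the *ply* [13] of the enlarged obstacles.

The target set $\mathbf T$ contains $\mathcal B(\eta,r/20)$. A trajectory is *safe* if $x(t)\notin\mathbf U(t)$ for all $t\ge0$. It satisfies the *finite-time reach-avoid-stay* (FT-RAS) task if, in addition, $x(t)\in\mathbf T$ for all large $t$.

We use tubes $\Gamma(t)=\mathcal B(c(t),r/20)$. At time $t$, the controller senses the centers and radii of the obstacles with $\delta_j(c(t),t)\le r$. Reaching requires one of two further assumptions.

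**Assumption 3.** For all large $t$, $\delta(c(t),t)\ge r$.

**Assumption 4.** For all large $t$, $\delta(\eta,t)\ge r$.

Assumption 3 is the one used in [1], and it concerns the closed loop. Assumption 4 concerns only the environment.

**Problem 2.1.** Given $n,k,R,r,v_o$, find the least spare acceleration with which safety, or the FT-RAS task, can be guaranteed.

In all proofs we choose units in which $r=v_o=1$. Then $R\ge1$, and the quantities in (1) are $1$, $\sqrt R$ and $R$.

## 3 Designing Spatiotemporal Tubes

### 3.1 Preliminaries of STT Design

We divide time into rounds of length $0.1$. In each round a planning point treats the obstacles as fixed and raises its clearance from $0.5$ to $0.6$. The obstacles can take back at most $0.1$ in that time. The design therefore rests on a static question: how long must a path be that gains this much clearance?

A *scene* is a finite family of fixed balls, with radii at most $R$, in which at most $k$ indices satisfy $\delta_j(x)<0.9$ at any point $x$. A rule for constructing a path is *local* if it uses an obstacle only after the moving point has come within distance $0.7$ of it.

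### 3.2 Escaping from One or Two Obstacles

**Lemma 3.1.** Consider a scene with $k\le\min(2,n)$ and a point $p$ with clearance in $[0.5,0.6)$. There is a path from $p$ along which the clearance is at least $0.5$, and which ends with clearance $0.6$. It is determined by the obstacles within distance $0.7$ of $p$.

The path consists of a segment of length at most $0.1$, followed, only if $k=2$, by at most one further piece. That piece has length at most $\frac\pi2\sqrt R$ and is a segment or a circular arc of angle at most $\pi$.

*Proof.* Let obstacle 1 be nearest to $p$. Move radially away from $o_1$ until $\delta_1=0.6$, or until an obstacle 2 with $o_2\ne o_1$ is equally near. In the first case we are done.

The second case requires $k=2$. It occurs at a point $p'$ with $\delta_1=\delta_2=0.6-\epsilon$, where $0<\epsilon\le0.1$. Put $\rho_i=\|p'-o_i\|$ and $\Delta=\|o_1-o_2\|$, so that $|\rho_1-\rho_2|\le\Delta\le\rho_1+\rho_2$.

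Take a closed half-plane that contains $p'$ and is bounded by the line $o_1o_2$. Use coordinates $(\xi,\zeta)$ with $\zeta\ge0$, $o_1=(0,0)$ and $o_2=(\Delta,0)$. The circles of radii $\rho_i+\epsilon$ about the $o_i$ meet in this half-plane at a point $q$. At $p'$ we have $\xi=(\Delta^2+\rho_1^2-\rho_2^2)/(2\Delta)$ and $\zeta^2=\rho_1^2-\xi^2$, and the analogous formulas hold at $q$. Hence
$$|\xi_q-\xi_{p'}|=\frac{\epsilon|\rho_1-\rho_2|}{\Delta}\le\epsilon,\qquad |\zeta_q^2-\zeta_{p'}^2|\le2\epsilon(2\rho_1+\epsilon)\le0.64R.$$
It follows that $\|q-p'\|\le\sqrt R$.

Join $p'$ to $q$ inside the half-plane by an arc of a circle centered on the axis. If $\xi_q=\xi_{p'}$, use a segment instead. On such an arc $\xi$ is monotone and $\|x-o_i\|^2$ is affine in $\xi$. In both cases, therefore, $\delta_1$ and $\delta_2$ increase monotonically to $0.6$. Since these two obstacles stay within distance $0.6$, all others stay at distance at least $0.9$. ∎

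### 3.3 Moving along Intersections of Spheres

For $k\ge3$, an unbounded number of small obstacles may interrupt the escape. We handle them by recursion on the dimension.

Fix a finite family of open balls, and call a point *free* if it lies in none of them. Fix also a closed ball $K$ of radius $L$. We assume the following.

**(S)** Every ball $B$ of the family whose closure $\overline B$ meets $K$ has a closed *companion* ball that contains $\overline B\cap K$ and has at least a quarter of the radius of $B$. No point lies in more than $n$ companions.

Put $N=66^n n$. Then, for every point $w$ and every $\lambda>0$,
$$\#\{B:\ \operatorname{diam}B\ge\lambda,\ \ \overline B\cap K\cap\mathcal B(w,8\lambda)\ne\emptyset\}\le N.\tag{3}$$
Indeed, the companion of each such ball contains a ball of radius $\lambda/8$ inside $\mathcal B(w,8.25\lambda)$. Comparing volumes gives (3).

A *face* of dimension $n$ is $\mathbb R^n$. A face of dimension $\nu<n$ is a round $\nu$-sphere contained in the boundaries of $n-\nu$ members of the family. On a face $\Sigma$ of positive dimension, the intrinsic distance $\varrho(p,q)$ is an increasing function of $\|p-q\|$ and lies between $\|p-q\|$ and $\frac\pi2\|p-q\|$.

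**Procedure $\mathrm{Go}(\Sigma,p,q)$.** Here $p,q\in\Sigma$, and $p$ is free and interior to $K$. Let $\gamma$ be a shortest arc in $\Sigma$ from $p$ to $q$, parametrized by length. If $\Sigma=\mathbb R^n$, we also allow $\gamma$ to be a ray, and then put $\|p-q\|=\infty$. The procedure maintains the moving point $y$ and a cursor $\gamma(s)$. Both start at $p$.

1. *Advance.* Move $y$ and the cursor together along $\gamma$. If they reach $q$, return. If $\gamma$ is about to enter a ball $B$, go to Step 2.
2. *Detour.* Here $y\in\partial B$. If the rest of $\gamma$ lies in $B$, return. Otherwise move the cursor to the next point $b$ at which $\gamma$ leaves $B$. If $y\ne b$, call $\mathrm{Go}(\Sigma\cap\partial B,y,b)$. If now $y=b$, go to Step 1. If not, the call has returned with $y\in\partial B'$ for a ball $B'$ containing $b$. Repeat Step 2 with $B'$.

Thus a call returns either at its goal or on the boundary of a ball that contains its goal. In Step 2, the set $\Sigma\cap\partial B$ contains two distinct points, and $\Sigma$ meets the open ball $B$. So it is a face of dimension one less than that of $\Sigma$. A ball is used only after $y$ has touched it.

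A face of dimension zero consists of just the two points $p$ and $q$. A call on such a face is carried out by a *bridge*, supplied later. A bridge is a path that does one of two things:

- it ends the entire run; or
- it leads to $q$ with length at most $\frac\pi2\|p-q\|$, and $q$ is free and interior to $K$.

Outside bridges, $y$ is always free, and the entire run is stopped as soon as $y$ reaches $\partial K$.

**Lemma 3.2.** Under (S), every call terminates and has the following properties.

(a) On return, $\|y-q\|\le\|p-q\|$. If no bridge occurs, this holds throughout the call. If no bridge occurs and $\gamma$ is a ray with direction $u$, then $(y-p)^\top u\ge0$ throughout.

(b) Apart from a bridge that ends the run, the path has length at most $C_n\min(\|p-q\|,L)$.

*Proof.* We use induction on the dimension. Bridges satisfy (a), and satisfy (b) with constant $\pi$.

Each ball meets $\gamma$ in at most two intervals, and each subcall moves the cursor to the end of one of them. So each ball causes at most two subcalls, and the call terminates.

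(a) The inequality $\varrho(y,\gamma(s))\le s$ is maintained. Its left side vanishes during Step 1. Moving the cursor increases the left side by no more than it increases $s$. By induction, a subcall does not take $y$ farther from the cursor than it was at the start of that subcall. This last statement holds on return, and at all times if there is no bridge.

Consequently $\varrho(y,q)\le\varrho(p,q)$. For a ray, $\|y-p-su\|\le s$ gives $(y-p)^\top u\ge0$.

(b) Let subcall $i$ start at $y_i$ with goal $b_i=\gamma(s_i)$, and put $\lambda_i=\varrho(y_i,b_i)$. The argument for (a) gives
$$\lambda_i\le s_i,\qquad \lambda_j\le\lambda_i+s_j-s_i\quad(i\le j).\tag{4}$$
We claim that, with $S=s_{i+2N}-s_i$,
$$\lambda_{i+2N}\le\tfrac12\lambda_i+2S.\tag{5}$$
If $S\ge\lambda_i/2$, this follows from (4). Otherwise, for $i\le j\le i+2N$ we have
$$\|y_j-b_i\|\le\lambda_j+S\le2\lambda_i.$$
Suppose that all these $j$ had $\lambda_j\ge\lambda_i/2$. The ball causing subcall $j$ has both $y_j$ and $b_j$ on its boundary, so its diameter would be at least $\lambda_i/\pi>\lambda_i/4$. The $2N+1$ subcalls involve at least $N+1$ balls. This contradicts (3) with $w=b_i$ and $\lambda=\lambda_i/4$. Hence some $\lambda_j$ is less than $\lambda_i/2$, and (4) gives (5).

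Now fix $J$. Bound the first $2N$ terms by (4) and the remaining ones by (5):
$$\sum_{i\le J}\lambda_i\le2Ns_J+\frac12\sum_{i\le J}\lambda_i+4Ns_J.$$
Therefore
$$\sum_{i\le J}\lambda_i\le12Ns_J.\tag{6}$$

By induction, subcall $i$ has length at most $C\min(\lambda_i,L)$, where $C$ is the constant for the lower dimension. Together with Step 1, the total length is at most $(1+12NC)\varrho(p,q)$.

It remains to prove a bound in terms of $L$. Step 1 takes place in $K$, so it contributes at most $\pi L$. Call subcall $i$ *long* if $\|y_i-b_i\|\ge L$. By (3) there are at most $2N$ long subcalls, and they contribute at most $2NCL$.

Let $J$ be the last subcall that is not long, if there is one. Then $\|p-b_J\|\le3L$, so $s_J\le5L$. By (6), the subcalls up to $J$ contribute at most $60NCL$. The total is at most $(\pi+62NC)L$. ∎

If no point lies in $n$ of the closed balls, then (S) holds and bridges never occur. The procedure then reaches any free goal $q$ by touch, with length at most $C_n\|p-q\|$.

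### 3.4 Escaping from up to $n$ Obstacles

We turn distance traveled into clearance by enlarging each obstacle more as the distance from the starting point grows. The enlarged obstacles are again balls.

**Lemma 3.3.** Consider a scene with $k\le n$, a point $p$ with clearance at least $0.5$, and a unit vector $u$. A local rule produces a path from $p$ of length at most $C_n\sqrt R$. Its clearance is at least $0.3$ throughout and at least $0.6$ at its end point $y$. If $k\le n-1$, then also $\|y-p\|=\sqrt R$ and $(y-p)^\top u\ge0$.

*Proof.* Take $p=0$ and $K=\mathcal B(0,\sqrt R)$. Define
$$\rho_j=R_j+0.5,\qquad\beta_j=(\rho_j+0.1)^2-\rho_j^2,\qquad\kappa_j=\beta_j/R\le\tfrac13,$$
$$f_j(x)=\frac{\|x-o_j\|^2-\rho_j^2}{\beta_j},\qquad g_j(x)=f_j(x)-\frac{\|x\|^2}{R}.$$
The values $f_j=0$ and $f_j=1$ correspond to $\delta_j=0.5$ and $\delta_j=0.6$. Moreover, $f_j\ge-1$ implies $\delta_j\ge0.3$, because $\rho_j^2-\beta_j\ge(\rho_j-0.2)^2$.

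The set $B_j=\{g_j<0\}$ is an open ball of radius
$$\frac{\sqrt{\kappa_j\|o_j\|^2+(1-\kappa_j)\rho_j^2}}{1-\kappa_j}.$$
Its closure meets $K$ only inside $\{\delta_j\le0.6\}$. We take the latter ball, of radius $\rho_j^+=\rho_j+0.1$, as its companion. If $\overline{B_j}$ meets $K$, then $\|o_j\|\le\sqrt R+\rho_j^+$, and so
$$\sqrt{\kappa_j}\,\|o_j\|\le\sqrt{\beta_j}+\rho_j^+\le2\rho_j^+.$$
The radius of $B_j$ is then at most $\frac32\sqrt5\,\rho_j^+<4\rho_j^+$. Thus (S) holds.

The origin is free. Free points have clearance at least $0.5$, and free points of $\partial K$ have clearance at least $0.6$. Run $\mathrm{Go}$ from the origin along the ray with direction $u$. A call on a ray never returns, so the run ends on $\partial K$ or in a bridge. The rule is local, since touching $B_j$ inside $K$ implies $\delta_j\le0.6$.

If $k\le n-1$, no point of $K$ lies on $n$ boundaries. There is then no bridge, and Lemma 3.2 finishes the proof.

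For $k=n$ we must construct the bridges. Let $p'\ne q'$ lie on $\partial B_j$ for all $j$ in a set $I$ of $n$ indices, with $p'$ interior to $K$. We travel along an analogue of a Voronoi edge [14].

The $f_j$ with $j\in I$ agree at $p'$, and they agree at $q'$. Their equality is expressed by $n-1$ equations of the form
$$\alpha\|x-p'\|^2+\omega^\top(x-p')=0.$$
Inversion at $p'$ turns these into $n-1$ affine equations in $\mathbb R^n$. The image of $q'$ is a solution, so the solution set contains a line through it. Hence the $f_j$ with $j\in I$ agree on a circle or line $E$ through $p'$ and $q'$.

Write $f$ and $g$ for the common values of the $f_j$ and the $g_j$ on $E$. Wherever $f\le1$ on $E$, these $n$ obstacles are within distance $0.6$. All other obstacles are then at distance at least $0.9$, so the clearance is governed by $f$ alone.

We have $g(p')=g(q')=0$. If $E$ is a line, then $g$ is convex on it, so $g\ge0$ on the ray from $p'$ pointing away from $q'$. If $E$ is a circle, then $g=a_0+a_1\cos\theta$ in a suitable angular coordinate. So $g\ge0$ on one arc from $p'$ to $q'$, and $g\le0$ on the other. Let $E^+$ be the ray or arc on which $g\ge0$. On it, $f\ge\|x\|^2/R$.

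*Case 1: $f$ reaches $1$ on $E^+$.* This always happens for a ray. Follow $E^+$ to the first such point and end the run. This segment or arc lies in $K$, so its length is at most $2\pi\sqrt R$. Along it $f\ge0$, and its end has clearance $0.6$.

*Case 2: $f<1$ on $E^+$.* Then $E^+$ is interior to $K$, the point $q'$ is free, and $0\le g<1$ on $E^+$. If $E^+$ is at most a semicircle, follow it to $q'$.

Otherwise $E^+$ contains two antipodal points, so $a_0\ge0$. It also contains a maximum point of $g$. Thus, on all of $E$,
$$f\ge g\ge a_0-|a_1|\ge-\max_E g>-1.$$
Follow the shorter arc to $q'$, and end the run early if $f$ reaches $1$. The clearance stays at least $0.3$.

In Case 2 the length is at most $\frac\pi2\|p'-q'\|\le\pi\sqrt R$. These paths are valid bridges, and Lemma 3.2 gives the length bound. ∎

With one overlap fewer, the escape can be combined with progress toward the target.

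**Lemma 3.4.** Consider a scene with $k\le n-1$ and a point $p$ with clearance at least $0.5$. A local rule produces a path from $p$ of length at most $C_n\sqrt R$, with clearance at least $0.3$ throughout and at least $0.6$ at its end point $y$. If $\eta$ has clearance at least $0.9$, then
$$y=\eta\qquad\text{or}\qquad\|y-\eta\|^2\le\|p-\eta\|^2-R.$$

*Proof.* The path has two phases. The first uses the balls $\{\delta_j<0.5\}$ whose closures do not contain $\eta$. It is abandoned if the point touches a closed ball $\{\delta_j\le0.5\}$ that does contain $\eta$. This cannot happen when $\eta$ has clearance at least $0.9$. No point lies in $n$ of the closed balls, so (S) holds and there are no bridges. Put $\ell=\|p-\eta\|$.

If $\ell\le2\sqrt R$, run $\mathrm{Go}(\mathbb R^n,p,\eta)$ with $K=\mathcal B(p,5\sqrt R)$. By Lemma 3.2(a) the path never reaches $\partial K$. Unless abandoned, it ends at $\eta$.

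If $\ell>2\sqrt R$, apply the inversion
$$\iota(x)=\eta+\ell^2\,\frac{x-\eta}{\|x-\eta\|^2}.$$
It fixes $p$ and maps the balls to balls with the same overlap bound. Run $\mathrm{Go}$ among the images, along the ray from $p$ with direction $(p-\eta)/\ell$ and with $K=\mathcal B(p,2\sqrt R)$. The actual path is the image of this run under $\iota$.

By Lemma 3.2(a), every point $y^*$ of the run satisfies
$$\|y^*-\eta\|^2\ge\ell^2+\|y^*-p\|^2.$$
Thus $\iota$ does not increase the length of the run. Unless abandoned, the run ends on $\partial K$. The squared distance of the actual end point from $\eta$ is then at most
$$\frac{\ell^4}{\ell^2+4R}\le\ell^2-2R.$$

If the clearance after the first phase is at least $0.6$, stop. Otherwise apply Lemma 3.3 with $u$ pointing toward $\eta$, or with any $u$ if the point is at $\eta$. The displacement has length $\sqrt R$ and a nonnegative component along $u$. So the squared distance from $\eta$ grows by at most $R$. ∎

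### 3.5 STT Center Dynamics and Guarantee of FT-RAS Satisfaction

The planning point $z(t)$ equals $x_0$ for $t\le0$. During a round, each obstacle is recorded at the first moment it is sensed, and is treated as fixed there until the round ends. One of two rules is applied to the recorded obstacles.

- **Basic rule.** If the clearance of $z$ is at least $0.7$, move straight toward $\eta$ by $\min(0.1,\|z-\eta\|)$. If it lies in $[0.6,0.7)$, wait. If it is below $0.6$, use Lemma 3.1 when $k\le2$ and Lemma 3.3 when $k\ge3$.
- **Seeking rule** (for $k\le n-1$). Use Lemma 3.4.

For the basic rule with $k\le2$, the path is known at the start of the round. Traverse each piece from rest to rest in time $0.05$, with tangential acceleration of constant magnitude, and put $c=z$.

In all other cases, traverse the path at speed $\bar v$ and then wait. Here $\bar v=C_n\sqrt R$ is ten times the bound on the path length. Put
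$$c(t)=\frac1T\int_{t-T}^tz(t')\,dt',\qquad T=\frac1{5\bar v}.\tag{7}$$

**Theorem 3.5.** Let $k\le n$ and let Assumption 2 hold. With either rule, $c(0)=x_0$, $\dot c(0)=0$, $\dot c$ is Lipschitz, and $\Gamma(t)\cap\mathbf U(t)=\emptyset$ for all $t\ge0$. Moreover:

(i) The basic rule gives $\|\ddot c\|\le C_nA_k$, with an absolute constant if $k\le2$. Under Assumption 3, $c(t)=\eta$ for all large $t$.

(ii) If $k\le n-1$, the seeking rule gives $\|\ddot c\|\le C_nA_3$. Under Assumption 4, $c(t)=\eta$ for all large $t$.

*Proof.* *Acceleration.* Suppose first that $c=z$. A piece of length $\lambda$ has curvature at most $\pi/\lambda$. It is traversed with speed at most $40\lambda$ and tangential acceleration $1600\lambda$, so the normal acceleration is at most $1600\pi\lambda$. By Lemma 3.1, $\|\ddot c\|$ is $O(1)$ for $k=1$ and $O(\sqrt R)$ for $k=2$.

In case (7), we have
$$\|c-z\|\le\bar vT/2=0.1,\qquad\|\ddot c\|\le2\bar v/T=10\bar v^2\le C_nR.$$
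So $\|c-z\|\le0.1$ in all cases.

*Safety.* Fix a round. Give each obstacle that is never sensed during the round its position at the start of the round. Together with the recorded obstacles, these form the *frozen* family. Frozen and true distances differ by at most $0.1$ throughout the round, so the frozen family is a scene.

An obstacle at frozen distance at most $0.7$ from $z(t)$ is at true distance at most $0.9$ from $c(t)$. It has therefore been recorded by time $t$. Since the rules are local, they produce the same path as they would on the whole frozen family.

Suppose that $z$ starts the round with true clearance at least $0.5$, as it does in the first round. Obstacles sensed at that moment are frozen at their true positions. All others have frozen distance at least $0.8$ from $z$. So the frozen clearance is at least $0.5$, and the lemmas apply.

The round ends with frozen clearance at least $0.6$, hence with true clearance at least $0.5$. This continues the induction. During the round, $z$ has frozen clearance at least $0.3$ and true clearance at least $0.2$. Hence $c$ has true clearance at least $0.1$, which exceeds the tube radius $0.05$.

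*Reaching.* Under Assumption 3, every sufficiently late round starts with frozen clearance at least $0.8$. The basic rule then moves $z$ to $\eta$ in finitely many rounds and keeps it there.

Under Assumption 4, the point $\eta$ has frozen clearance at least $0.9$ in every sufficiently late round. By Lemma 3.4, each such round either ends at $\eta$ or reduces $\|z-\eta\|^2$ by at least $R$. Once $z=\eta$, the seeking rule does not move it.

In both cases $c=\eta$ after a further time of at most $T$. ∎

## 4 Controller Synthesis

### 4.1 Control Design

We use a standard sliding variable with a boundary layer [15]:
$$e=x-c,\qquad\sigma=\dot e+\frac{20v_o}{r}\,e,\qquad\tau=-\bar\tau\,\frac{\sigma}{\max(\|\sigma\|,v_o)}.\tag{8}$$
This law is Lipschitz in the state, uses no model, and satisfies $\|\tau\|\le\bar\tau$.

### 4.2 Feasibility Condition

**Theorem 4.1.** Let Assumptions 1 and 2 hold.

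(i) If $k\le n$ and $m\bar\tau-D\ge C_nA_k$, then the basic rule and (8) keep the system safe. Under Assumption 3 they achieve the FT-RAS task. The constant is absolute for $k\le2$.

(ii) If $k\le n-1$ and $m\bar\tau-D\ge C_nA_3$, then the seeking rule and (8) keep the system safe. Under Assumption 4 they achieve the FT-RAS task.

*Proof.* Let $a_c$ be the bound on $\|\ddot c\|$ from Theorem 3.5. Since $A_k\ge1$, we can choose the constant so that $m\bar\tau-D\ge a_c+50$.

Initially $e=\sigma=0$. As long as $\|\sigma\|\le5/4$ has held, the equation $\dot e=\sigma-20e$ gives $\|e\|\le1/16$ and $\|\dot e\|\le5/2$. At almost every such time at which $\|\sigma\|\ge1$, Assumption 1 gives
$$\frac d{dt}\|\sigma\|\le-m\bar\tau+D+a_c+20\|\dot e\|\le0.$$
Therefore $\|\sigma\|$ never exceeds $1$, and so $\|e\|\le1/20$. The solution exists for all time and remains in $\Gamma(t)$. Theorem 3.5 completes the proof. ∎

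## 5 Case Studies

Four environments show that these conditions cannot be improved beyond the constants. The system is the point mass $\ddot x=m(\tau+d)$ with $m\|d\|\le D$, which satisfies Assumption 1.

**Theorem 5.1.**

(i) Let $k\le n$. There is a constant $\mu_n>0$, which can be taken to be $1/2$ for $k\le2$, with the following property. If $m\bar\tau-D\le\mu_nA_k$, then there is an environment satisfying Assumptions 2 and 4 in which every controller collides under some admissible disturbance. This includes controllers that know the entire obstacle motion in advance.

(ii) If $k\ge n+1$ and $R\ge2n^2r$, there is an environment satisfying Assumption 2 in which no continuous trajectory from $x_0$ is safe.

(iii) If $k=n$ and $R\ge2n^2r$, there are a static environment and a target satisfying Assumptions 2 and 4 such that no safe continuous trajectory from $x_0$ reaches the target.

The proof occupies the rest of this section. Take $x_0=0$. All obstacles stay in a bounded region, and we place the target far outside it. For (i), the disturbance $d=-\min\{1,D/(m\bar\tau)\}\,\tau$ is admissible and gives
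$$\|\ddot x\|\le a:=\max(m\bar\tau-D,0).$$
In particular, $\|x(2)\|\le2a$. Let $\mathbf e_1$ be the first coordinate vector.

### 5.1 One Ball

A ball of radius $1$ has center $(2-\min(t,2))\,\mathbf e_1$. At time $2$ it covers $\mathcal B(0,1)$. A collision therefore occurs if $a\le1/2$. This proves (i) for $k=1$.

### 5.2 Two Closing Balls

Two balls of radius $R$ have centers $\pm h(t)\mathbf e_1$, where
$$h(t)=R+1-\min(t,2).$$
At time $2$ they cover $\mathcal B(0,\sqrt R)$, because $(R-1)^2+R\le R^2$. A collision therefore occurs if $a\le\sqrt R/2$. This proves (i) for $k=2$.

### 5.3 A Forest between Two Closing Balls

Let $3\le k\le n$. The closing balls force a speed of order $\sqrt R$. We add small fixed obstacles that force the system to turn at that speed.

By Lemma A.1, there are $H=H(n)\ge1$ and a set $P\subset\mathbb R^{n-1}$ with pairwise distances at least $8$, such that every segment of length $H$ passes within distance $1$ of $P$. Translate $P$ so that the origin is at distance $4$ from one of its points. The origin is then at distance at least $4$ from all of them.

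Take $\mu_n=1/(8H^2)$ and suppose that $a\le\mu_nR$. If $\sqrt R<2(H+1)$, then $a\le\sqrt R/2$ and Section 5.2 applies. So assume that $\sqrt R\ge2(H+1)$.

Write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. To the two closing balls add fixed balls of radius $3$, centered at the points $(0,p)$ with $p\in P$ and $\|p\|\le\sqrt R$. The gaps between the fixed balls are at least $2$, so Assumption 2 holds with $k=3$.

Suppose that a trajectory is safe. Every point $(\pm2,y)$ with $\|y\|\le\sqrt R$ lies in a closing ball at all times, since $|h-2|\le R-1$. By continuity,
$$|x_1|<2\quad\text{for as long as }\|y\|\le\sqrt R\text{ has held.}\tag{9}$$
At time $2$, the closing balls cover the whole set $\{|x_1|\le2,\ \|y\|\le\sqrt R\}$. Hence $\|y\|$ first reaches $\sqrt R/2$ before time $2$. At some time $t_0$ no later than that, the speed $w=\|\dot y(t_0)\|$ is at least $\sqrt R/4$.

On the interval $[t_0,t_0+H/w]$, the difference between $y(t)$ and $y(t_0)+(t-t_0)\dot y(t_0)$ has norm at most
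$$\frac{aH^2}{2w^2}\le1.$$
Thus $\|y\|\le\sqrt R/2+H+1\le\sqrt R$ on this interval, and (9) applies.

The straight motion traces a segment of length $H$. It passes within distance $1$ of a point $p\in P$, and this point satisfies $\|p\|\le\sqrt R$. At that moment
$$\|x-(0,p)\|\le\sqrt{2^2+2^2}<3,$$
which is a collision. This completes the proof of (i).

### 5.4 A Cage

Let the unit vectors $u_0,\dots,u_n$ be the vertices of a regular simplex centered at the origin. Its inradius is $1/n$, so every unit vector $u$ satisfies $u^\top u_i\ge1/n$ for some $i$.

Place balls of radius $R$ at the points $hu_i$, where $R\le h\le R+1$, and put $\rho(h)=\sqrt{h^2-R^2}$. Since $R\ge2n^2$,
$$\frac{\rho}{h}\le\sqrt{\frac2{R+1}}\le\frac1n.$$
For $u$ and $i$ as above, it follows that
$$\|\rho u-hu_i\|^2\le\rho^2+h^2-\frac{2\rho h}n\le h^2-\rho^2=R^2.$$
Thus the balls cover the sphere of radius $\rho(h)$ about the origin.

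For (ii), let $h$ decrease from $R+1$ to $R$ at unit speed and then stay fixed. The covered sphere shrinks to a point, so every continuous trajectory from the origin meets it.

For (iii), keep $h=R+1$. Since $\sum_iu_i=0$, every $x$ satisfies $x^\top u_i\le0$ for some $i$, and then $\delta_i(x)\ge1$. So Assumption 2 holds with $k=n$. The covered sphere separates the origin from the target. ∎

## 6 Comparison

The table collects the results. Its entries are orders of spare acceleration, up to factors depending only on $n$. The impossibility entries assume $R\ge2n^2r$.

| Overlap | Safety (necessary and sufficient) | FT-RAS under Assumption 4 |
|---|---|---|
| $k=1$ (the setting of [1]) | $v_o^2/r$ | $v_o^2R/r^2$ suffices if $n\ge2$ |
| $k=2\le n$ | $v_o^2R^{1/2}/r^{3/2}$ | $v_o^2R/r^2$ suffices if $n\ge3$; impossible if $n=2$ |
| $3\le k\le n-1$ | $v_o^2R/r^2$ | $v_o^2R/r^2$ is necessary and sufficient |
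| $k=n\ge3$ | $v_o^2R/r^2$ | impossible |
| $k\ge n+1$ | impossible | impossible |

**Merging.** The feasibility conditions of [1] do not involve the obstacle radii. The two balls of Section 5.2 satisfy its separation assumption at time zero. Yet they defeat every controller with spare acceleration $a\ge0$ once $R\ge\max(r,\,4a^2r^3/v_o^4)$. Hence no preprocessing can extend a radius-independent guarantee even to $k=2$. In this example, the merged ball contains the robot.

**Speed and acceleration.** For a velocity-controlled point, the least safe speed has order $v_o\sqrt{R/r}$ for every $2\le k\le n$. The lower bound is Section 5.2, and the upper bound is attained by the planning point $z$. The jump between $k=2$ and $k=3$ therefore appears only when acceleration is limited.

**Information.** The lower bounds allow global sensing and perfect prediction of the obstacles, while the upper bounds use neither. In the worst case, such information saves at most a factor depending on $n$.

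**Componentwise limits.** Law (8) respects the limits $|\tau_i|\le\bar\tau$. Under those limits, Theorem 5.1(i) holds with $\sqrt n\,\bar\tau$ in place of $\bar\tau$.

## 7 Conclusion and Future Work

For large balls, pairwise separation can be relaxed to overlap $n$ for safety and to overlap $n-1$ for reaching an eventually clear target, and no further. Below the safety threshold, the required acceleration takes exactly three orders of magnitude as a function of $R/r$.

The constants are not optimized. For $k\ge3$, and for the seeking rule, our proof gives $C_n=2^{O(n^2)}$. The control law is closed-form, but the tube center comes from a geometric procedure whose computing time we have not modeled. This paper also leaves undecided the case $k>n$ with $R<2n^2r$, and the least acceleration for reaching under Assumption 4 when $k\le2$.

## Appendix A: A Separated Set That Blocks Long Segments

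Sets of this kind are known, in a stronger form, as uniformly discrete dense forests [16]. We include a short proof of the version used above.

**Lemma A.1.** For every $\nu\ge1$ there are $H\ge1$ and a set $P\subset\mathbb R^\nu$ with pairwise distances at least $8$, such that every segment of length $H$ passes within distance $1$ of $P$.

*Proof.* Let $H\ge20$, and take a Poisson process of unit intensity on the torus $\mathbb R^\nu/(3H\mathbb Z)^\nu$. Delete every point that has another point within distance $8$. Let $P$ be the periodic lift of the surviving points.

Fix a location $w$. With a probability $\vartheta>0$ that does not depend on $H$, the ball $\mathcal B(w,1/2)$ contains exactly one Poisson point and $\mathcal B(w,9)$ contains no other. That point survives. These events are independent for locations at mutual distance at least $18$.

A fixed segment with length in $[H-1,H+1]$ contains $\lfloor(H-1)/18\rfloor$ such locations. So it fails to pass within distance $1/2$ of $P$ with probability at most $(1-\vartheta)^{\lfloor(H-1)/18\rfloor}$.

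Up to periods, a family of $O(H^{2\nu})$ such segments approximates both end points of every segment of length $H$ to within $1/2$. For large $H$, a union bound shows that with positive probability no member of this family fails. ∎
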